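# The VC Dimension of Rule Sets and Rule Lists on Real-valued and Nominal Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classifiers made of $k$ conjunctive rules, each with at most $z$ conditions, on $\ell$ real-valued and $\nu$ nominal features. For unordered rule sets and for ordered rule lists, we determine the VC dimension and the logarithm of the growth function up to universal constant factors. In particular, unions of $k$ axis-parallel boxes in $\mathbb R^2$ or $\mathbb R^3$ have VC dimension $\Theta(k\log\log k)$. These were the two dimensions in which the tightness of the classical $O(k\log k)$ bound was undecided. For rule lists, the dependence on $k$ is linear when rules have two conditions, is $k\log\log k$ for rectangles in the plane, and reaches $k\log k$ with three conditions on three features. The results for lists hold for any number of classes. The upper bounds come from counting partitions of the sample that refine those made by the rules.

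## 1. Introduction

When a prediction must be explained to the person it affects, accuracy is only one of the requirements on a model. Collections of if-then rules are a standard choice in that situation. They come in two forms. A *rule set* predicts the positive class when at least one of its rules applies (Cohen, 1995; Lakkaraju et al., 2016). A *rule list* returns the label of the first rule that applies (Rivest, 1987; Angelino et al., 2018). On real-valued features, each rule is an axis-parallel box.

These models are among the first studied in learning theory, yet the number of examples they require is only partly understood. Blumer et al. (1989) proved that unions of $k$ boxes in $\mathbb R^\ell$ have VC dimension $O(\ell k\log k)$. The factor $\log k$ is unnecessary for $\ell=1$ and is now known to be necessary for $\ell\ge4$. We are not aware of a better upper bound for $\ell=2$ or $\ell=3$, nor of any result that says what ordering the rules costs on real-valued features. The goal of this paper is to answer both questions.

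We obtain matching upper and lower bounds in all parameters (Theorem 12). When the numbers of features and the number $z$ of conditions per rule are fixed, the VC dimension grows as follows.

| | $\Theta(k)$ | $\Theta(k\log\log k)$ | $\Theta(k\log k)$ |
|---|---|---|---|
| Rule sets ($z\ge2$) | $\ell\le1$ or $z\le3$ | $\ell\in\{2,3\}$ and $z\ge4$ | $\ell\ge4$ and $z\ge4$ |
| Rule lists | $\ell\le1$ or $z\le2$ | $\ell=2$ and $z\ge3$ | $\ell\ge3$ and $z\ge3$ |

A direct description of a rule list spends about $k\log k$ bits in two places: to say which thresholds belong to the same rule, and to order the rules. We show that the order can always be replaced by the number of examples each rule captures. We then show that, for rules with two thresholds, the pairing of thresholds can be recovered from two extreme examples per rule. Boxes in low dimension are cut into pieces to which these two facts apply.

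Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 introduces refined partitions. Section 5 treats the base case of one-sided rules, which we call corners, and Section 6 treats general rules. The longer proofs are in the appendices.

## 2. Related Work

Blumer et al. (1989) showed that $k$-fold unions of a class of VC dimension $d$ have VC dimension at most $2dk\log_2(3k)$. Eisenstat and Angluin (2007) constructed classes for which the logarithm is needed. For half-spaces in dimensions two and three, the growth is linear (Dobkin and Gunopulos, 1995).

Later, Csikós et al. (2019) proved a lower bound of $\Omega(\ell k\log k)$ for half-spaces in dimension $\ell\ge4$. Their proof goes through orthants, so it also covers boxes. It relies on a family of rectangles due to Pach and Tardos (2013) and Kupavskii et al. (2016), which we reuse. However, it needs four coordinates.

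On a neighboring topic, Aronov et al. (2010) built $\varepsilon$-nets of size $O(\frac1\varepsilon\log\log\frac1\varepsilon)$ for boxes in dimensions two and three, and Pach and Tardos (2013) proved this optimal. We use the same range-tree splitting of boxes as Aronov et al. Lower bounds for $\varepsilon$-nets and for $k$-fold unions are closely linked (Csikós et al., 2019), and our lower bound for planar rule sets should be seen as an adaptation of that of Pach and Tardos.

For binary features, bounds on rule models go back to Littlestone (1988) and Ehrenfeucht et al. (1989). Pellegrina and Vandin (2024) gave upper and lower bounds for lists of $k$ rules with $z$ conditions. Once real features are binarized, such bounds depend on the number of thresholds.

For real-valued features, Gey (2018) found the VC dimension of a single axis-parallel cut, and Leboeuf et al. (2022) analyzed decision stumps and trees. From the latter we borrow two techniques: representing each feature by an ordering of the sample, and counting partitions before assigning labels.

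The main new results here are the upper bounds below $k\log k$, for both models, and the fact that lists reach each superlinear regime with one condition fewer than sets.

## 3. Mathematical Setting

We write $[n]=\{1,\dots,n\}$. Logarithms are in base 2, and from now on $O$, $\Omega$ and $\Theta$ hide universal constants only. Examples live in $\mathcal X=\mathbb R^\ell\times\mathbb N^\nu$, and a sample $S$ is a set of $m$ examples.

A *condition* has the form $x_i\le\theta$ or $x_i\ge\theta$ for a real-valued feature, and $x_i=C$ for a nominal feature. Strict inequalities would give the same subsets of a finite sample. The feature and the relation form the *type* of the condition, so the number of types is
$$N=2\ell+\nu .$$
A *rule* is the set of examples that satisfy a conjunction of at most $z$ conditions. A non-empty rule needs at most one condition of each type, so we assume $1\le z\le N$. The *trace* of a rule is its intersection with $S$.

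**Definition 1 (Rule sets and rule lists).** The class $U$ consists of the indicator functions of unions of at most $k$ rules. A member of the class $L$ is given by a sequence of at most $k$ labeled rules and a default label. It outputs the label of the first rule that contains the example, or the default label if there is none. The label set of $L$ is any set containing $\{0,1\}$.

Thus $U\subseteq L$. For $U$ we assume $z\ge2$, since a union of thresholds of one type collapses to a single threshold.

**Definition 2 (Growth function and VC dimension).** The growth function $\tau_H(m)$ of a class $H$ is the maximum, over samples $S$ of size $m$ and labelings $y$ of $S$, of the number of distinct sets $\{x\in S:h(x)=y(x)\}$ with $h\in H$. We let $\operatorname{VCdim}H$ be the largest $m$ such that $\tau_H(m)=2^m$.

With two labels these are the usual notions. With more labels, $\operatorname{VCdim}H$ is the graph dimension, that is, the VC dimension of the zero-one loss class.

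Let
$$\Gamma(M,k)=\binom{M+k}{k}\le\big(e(1+M/k)\big)^k. \tag{1}$$
This is the number of vectors of $k$ non-negative integers with sum at most $M$. It also bounds the number of subsets of size at most $k$ of an $M$-element set.

Finally, for $A\ge0$, $K>0$ and $c\ge1$,
$$m\le A+cK\log(1+m/K)\quad\Longrightarrow\quad m\le 2A+2cK\log(4c). \tag{2}$$
Indeed, $\log(1+u)\le\log(4c)+\log(1+\frac u{4c})\le\log(4c)+\frac{u}{2c}$ for all $u\ge0$.

## 4. Refined Partitions as a Framework

Before any label is assigned, a sequence of rules distributes the examples into groups.

**Definition 3 (Induced partition).** Given sets $B_1,\dots,B_j$, the *part* of $B_i$ is
$$A_i=(S\cap B_i)\setminus(B_1\cup\dots\cup B_{i-1}).$$
The *induced partition* of $S$ consists of the non-empty sets among $A_1,\dots,A_j$ and $S\setminus\bigcup_iB_i$.

The induced partition does not change if we delete the sets whose part is empty. It also does not change if we replace each $B_i$ by a set $B_i'$ with $A_i\subseteq B_i'\subseteq B_i$. Indeed, an example of $A_i$ still belongs to the $i$-th set and to no earlier one, and an uncovered example stays uncovered.

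Counting the partitions induced by the rules themselves cannot give a bound below $k\log k$ for rectangles. Take the points $(-i,\,i-k-1)$ and $(j,\,k+1-j)$ for $i,j\in[k]$. Any pair with one point from each group is the trace of a rectangle, so these $2k$ points already have $k!$ induced partitions. We therefore allow the parts to be subdivided.

**Definition 4 (Refined partitioning function).** Let $\rho_H(m,q)$ be the least integer with the following property. Every sample of size $m$ has a family of at most $\rho_H(m,q)$ partitions, each with at most $q+1$ parts, such that every $h\in H$ is constant on each part of some partition of the family.

A constant prediction on a part of size $a$ agrees with a given labeling on one of at most $a+1$ possible subsets. By the inequality of arithmetic and geometric means,
$$\tau_H(m)\le\rho_H(m,q)\Big(1+\frac m{q+1}\Big)^{q+1}\le\rho_H(m,q)\Big(1+\frac mq\Big)^{2q}. \tag{3}$$
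The number of labels does not appear in this bound.

The next lemma accounts for the order of the rules. Its proof is the standard argument showing that an acyclic orientation is determined by its degrees.

**Lemma 5 (Cost of the order).** Let $\mathcal F$ be a family of at most $k$ subsets of $S$. The orderings of $\mathcal F$ induce at most $\Gamma(m,k)$ partitions.

*Proof.* An ordering defines a map $f:\bigcup\mathcal F\to\mathcal F$ that sends each example to the first set containing it. Suppose that two orderings give maps $f$ and $g$ with $|f^{-1}(B)|=|g^{-1}(B)|$ for all $B\in\mathcal F$. Let $\operatorname{pos}$ denote position in the first ordering. Since $x\in g(x)$, we have $\operatorname{pos}f(x)\le\operatorname{pos}g(x)$ for every $x$. The two sides have the same sum over $x$, so $f=g$. Hence the partition is determined by at most $k$ non-negative integers with sum at most $m$. ∎

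## 5. Analysis of Corners

We first study rules that are one-sided in each of two or three orders. To prepare for the general case, we let them act on different subsets of the sample.

**Definition 6 (Charts, corners and atlases).** A *$d$-chart* is a subset of $S$ equipped with $d$ total orders. A *corner* of the chart is an intersection of $d$ initial segments, one for each order. A *$d$-atlas* is a finite family of $d$-charts $(S_t)_t$, and its *size* is $\sum_t|S_t|$. A corner of the atlas is a corner of one of its charts.

The charts of an atlas may overlap, and their orders need not be related.

### 5.1 The Class of Lists of Corners

**Theorem 7 (Upper bound on the number of partitions induced by corners).** Consider a 2-atlas of size at most $M$ on a set of $m$ elements. Sequences of at most $k$ corners induce at most $\Gamma(M,k)^2\,\Gamma(m,k)$ partitions.

The proof is given in Appendix A. The logarithm of the bound is $O(k)$ when $M$ and $m$ are $O(k)$, whereas describing the corners one at a time takes on the order of $k\log k$ bits.

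### 5.2 The Class of Unions of Corners

For unions we can afford a third order, because it can be used to sort the corners into a list.

**Corollary 8 (Upper bound on the number of unions of corners).** A 3-atlas of size at most $M$ has at most $\Gamma(M,k)^4$ distinct unions of at most $k$ corners.

*Proof.* Let $S^*$ be the disjoint union of the charts. Every union of corners in $S$ is the image of a union of corners in $S^*$, so it suffices to count the latter.

Write the corners as $Q_i\cap I_i$, where $Q_i$ is a corner for the first two orders and $I_i$ is an initial segment of the third. Number them so that, within each chart, the segments $I_i$ decrease. Let $A_i$ be the part of $Q_i$ in the sequence $(Q_i)$. If $x\in Q_j\cap I_j$, then $x\in A_i$ for some $i\le j$ in the same chart, and $x\in I_j\subseteq I_i$. Therefore
$$\bigcup_i(Q_i\cap I_i)=\bigcup_i(A_i\cap I_i).$$

By Theorem 7 applied to $S^*$, the induced partition has at most $\Gamma(M,k)^3$ possible values. Each non-empty set $A_i\cap I_i$ is an initial segment of $A_i$ in the third order, so it is determined by the partition and its last element. The set of these last elements has at most $\Gamma(M,k)$ possible values. ∎

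## 6. Analysis of General Rule Models

Throughout this section, we write
$$E=\sum_{j\le z}\binom Nj\le\Big(\frac{eN}z\Big)^z,\qquad \Lambda=\lceil\log m\rceil+1,\qquad w=\min\{z,2\ell\},$$
and
$$K=k\max\{1,\min\{z,\ell\}\}.$$

### 6.1 The Class of Rule Lists

**Theorem 9 (Upper bound on the refined partitioning function of rule lists).**

1. If $\ell\le1$ or $z\le2$, then $\rho_L(m,k)\le\Gamma(Em,k)^3$.
2. If $\ell=2$, then $\rho_L(m,4k)\le\Gamma(4E\Lambda^2m,4k)^3$.
3. If $\ell\ge1$, then $\rho_L(m,k)\le\big(E\,\Gamma(m,w)^2\big)^k$.

The proof is given in Appendix B. In the second case, each rectangle is cut into at most four corners. The factor $\Lambda^2$ counts the scales at which the cuts may occur, and it is the source of the double logarithm.

### 6.2 The Class of Rule Sets

**Theorem 10 (Upper bound on the growth function of rule sets).**

1. If $\ell\le1$ or $z\le3$, then $\tau_U(m)\le\Gamma(Em,k)^4$.
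2. If $\ell\in\{2,3\}$, then $\tau_U(m)\le\Gamma(8E\Lambda^3m,8k)^4$.
3. If $\ell\ge1$, then $\tau_U(m)\le\big(E\,\Gamma(m,w)^2\big)^k$.

This is also proved in Appendix B, with Corollary 8 in place of Theorem 7.

### 6.3 Tightness of the Bounds

**Theorem 11 (Lower bounds for rule sets and rule lists).** Let $H\in\{U,L\}$.

1. $\operatorname{VCdim}H=\Omega\big(kz\log(2N/z)\big)$.
2. Let $\ell\ge2$. Then $\operatorname{VCdim}H=\Omega\big(k\log\log(4k)\big)$ for $H=U$ if $z\ge4$, and for $H=L$ if $z\ge3$.
3. $\operatorname{VCdim}H=\Omega\big(K\log(2k)\big)$ for $H=U$ if $\min\{z,\ell\}\ge4$, and for $H=L$ if $\min\{z,\ell\}\ge3$.
4. $\log\tau_H(m)=\Omega\big(K\log(1+m/K)\big)$ for $m\ge4K$.

The constructions are given in Appendix C. We can now state the main result.

**Theorem 12 (VC dimension and growth function of rule models).** Define
$$\Phi_U=\begin{cases}0&\text{if }\ell\le1\text{ or }z\le3,\\ \log\log(4k)&\text{if }\ell\in\{2,3\}\text{ and }z\ge4,\\ \min\{z,\ell\}\log(2k)&\text{if }\ell\ge4\text{ and }z\ge4,\end{cases}$$
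$$\Phi_L=\begin{cases}0&\text{if }\ell\le1\text{ or }z\le2,\\ \log\log(4k)&\text{if }\ell=2\text{ and }z\ge3,\\ \min\{z,\ell\}\log(2k)&\text{if }\ell\ge3\text{ and }z\ge3.\end{cases}$$
For $H\in\{U,L\}$, let $D_H=kz\log(2N/z)+k\Phi_H$. Then
$$\operatorname{VCdim}H=\Theta(D_H),$$
and, for every $m\ge1$,
$$\log\tau_H(m)=\Theta\Big(\min\big\{m,\;D_H+K\log(1+m/K)\big\}\Big).$$

*Proof.* We first show that
$$\log\tau_H(m)=O\big(D_H+K\log(1+m/K)\big). \tag{4}$$
The three cases in the definition of $\Phi_H$ are covered by the three items of Theorems 9 and 10. The function $q\mapsto q\log(1+m/q)$ is increasing and $k\le K$. Hence the logarithm of the last factor of (3), for $q\in\{k,4k\}$, is $O(K\log(1+m/K))$. Note also that $\log(eE)=O(z\log(2N/z))$.

For $a,c\ge1$, inequality (1) gives
$$\log\Gamma(am,ck)\le ck\big[\log(ea)+\log(1+m/k)\big].$$
With $a=E$, this proves (4) in the first case.

In the second case, we have $a\le8E\Lambda^3$ and
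$$\Lambda\le\log(4m)\le\log(4k)+\log(1+m/k)\le(1+m/k)\log(4k).$$
Thus $\log\Lambda\le\log\log(4k)+\log(1+m/k)$, and (4) follows.

In the third case, we have $K\le kw\le2K$, and (1) gives
$$k\log\Gamma(m,w)\le kw\big[\log(ek)+\log(1+m/K)\big].$$
This completes the proof of (4).

Taking $m=\operatorname{VCdim}H$ in (4) and applying (2) gives $\operatorname{VCdim}H=O(D_H+K)$. This is $O(D_H)$ because $K\le kz\le D_H$. Items 1 to 3 of Theorem 11 give the matching lower bound.

The upper bound on the growth function follows from (4) and $\tau_H(m)\le2^m$. For the lower bound, if $m\le\operatorname{VCdim}H$, then $\log\tau_H(m)=m$. Otherwise $\log\tau_H(m)\ge\operatorname{VCdim}H=\Omega(D_H)$. The remaining term $K\log(1+m/K)$ is $O(D_H)$ when $m<4K$, and is covered by item 4 of Theorem 11 when $m\ge4K$. ∎

**Remark.** With three conditions on three real-valued features, unions of $k$ rules have VC dimension $\Theta(k)$, while lists of the same rules have VC dimension $\Theta(k\log k)$. By Lemma 5, the gap does not come from the $k!$ orderings of a given family. It arises because earlier rules remove examples, which makes many more families of rules useful.

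### 6.4 Consequences for Learning

**Corollary 13 (Sample complexity of rule models).** Let $H\in\{U,L\}$, and let $\varepsilon,\delta>0$ be smaller than a universal constant.

1. The agnostic sample complexity of $H$ is $\Theta\big((D_H+\log\frac1\delta)/\varepsilon^2\big)$, for any number of labels.
2. With two labels, the realizable sample complexity is $\Theta\big((D_H+\log\frac1\delta)/\varepsilon\big)$.
3. In the realizable case, $O\big((D_H+K\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon\big)$ examples suffice for every learner that outputs a consistent member of $H$.

*Proof.* For a class of VC dimension $d$, uniform convergence holds with $O((d+\log\frac1\delta)/\varepsilon^2)$ examples, and binary agnostic learning requires that many (Anthony and Bartlett, 1999). Apply the first fact to the loss class and the second to distributions with labels in $\{0,1\}$. This gives item 1.

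The realizable binary sample complexity is $\Theta((d+\log\frac1\delta)/\varepsilon)$ (Ehrenfeucht et al., 1989; Hanneke, 2016). This gives item 2.

For $m\ge8/\varepsilon$, the probability that some consistent hypothesis has error above $\varepsilon$ is at most $2\tau_H(2m)2^{-\varepsilon m/2}$ (Blumer et al., 1989). Item 3 follows from (4) and from (2) with $c=O(1/\varepsilon)$. ∎

## 7. Conclusion

By counting refined partitions, we have determined the VC dimension and the logarithm of the growth function of rule sets and rule lists up to universal constants. Exactly three growth rates in the number of rules occur: $k$, $k\log\log k$ and $k\log k$. The middle rate is that of unions of boxes in dimensions two and three, and of lists of rectangles in the plane.

We have not determined the leading constants. Our upper bounds remain valid when features take a bounded number of values, but our lower bounds let that number grow with $k$. The exact effect of a fixed resolution remains to be found.

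## Appendix A. Proof of the bound for lists of corners

We start with a single chart.

**Lemma 14 (Recovering the corners).** Consider a 2-chart, and let $a(x)$ and $b(x)$ be the ranks of $x$ in its two orders. Let $Q_1,\dots,Q_n$ be corners, and let $A_i\subseteq Q_i\setminus(Q_1\cup\dots\cup Q_{i-1})$ be non-empty sets. Let $r_i$ and $u_i$ be the elements of $A_i$ that maximize $a$ and $b$ respectively, and set
$$Q_i'=\{x: a(x)\le a(r_i),\ b(x)\le b(u_i)\}.$$
Then $A_i\subseteq Q_i'\subseteq Q_i$. Moreover, the unordered family $\{Q_i'\}$ is determined by the unordered sets $\{r_i\}$ and $\{u_i\}$.

*Proof.* The inclusion $A_i\subseteq Q_i'$ is immediate. The inclusion $Q_i'\subseteq Q_i$ holds because $Q_i$ is a corner that contains $r_i$ and $u_i$. The sets $A_i$ are disjoint, so the $r_i$ are distinct, and so are the $u_i$. It remains to recover which $u_i$ goes with which $r_i$.

Process the points $r_j$ by increasing value of $a$. When $r_j$ is reached, assume that all earlier points have been paired correctly. The unpaired points $u_i$ are then those with $a(r_i)\ge a(r_j)$. Call such a point a *candidate* if
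$$a(u_i)\le a(r_j)\quad\text{and}\quad b(u_i)\ge b(r_j).$$
The point $u_j$ is a candidate. We claim that it is the candidate with the smallest value of $b$.

Suppose that another candidate satisfies $b(u_i)<b(u_j)$. Then $u_i\in Q_j'\subseteq Q_j$. Since $u_i\in A_i$ belongs to no corner before $Q_i$, we get $i<j$. On the other hand, $a(r_j)\le a(r_i)$ and $b(r_j)\le b(u_i)$, so $r_j\in Q_i'\subseteq Q_i$. The same reasoning gives $j<i$, a contradiction.

Hence, pairing $r_j$ with the lowest candidate is correct at every step. This procedure uses only the two unordered sets. ∎

*Proof of Theorem 7.* Take a sequence of at most $k$ corners, each assigned to one chart of which it is a corner. Delete those whose part is empty. In each chart, apply Lemma 14 to the subsequence assigned to that chart, with $A_i$ the part of $Q_i$ in the *whole* sequence. The hypothesis of the lemma holds, because $A_i$ avoids all earlier corners.

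Since $A_i\subseteq Q_i'\subseteq Q_i$, the sequence $(Q_i')$ induces the same partition as $(Q_i)$. Record each $r_i$ and each $u_i$ together with its chart. This gives two subsets, of size at most $k$, of the disjoint union of the charts. By Lemma 14, they determine the unordered family $\{Q_i'\}$.

There are therefore at most $\Gamma(M,k)^2$ such families. By Lemma 5, each induces at most $\Gamma(m,k)$ partitions. ∎

## Appendix B. Proof of the upper bounds for general rules

We prove Theorems 9 and 10 together. Let $d=2$ for lists and $d=3$ for sets.

For each real-valued feature, sort $S$ by that feature and break ties in a fixed way. The trace of $x_i\le\theta$ is an initial segment of this order, and the trace of $x_i\ge\theta$ is an initial segment of its reverse. Thus each threshold type has an associated total order.

There are $E$ sets $J$ of at most $z$ types. Given $J$, group the examples that agree on all the nominal features in $J$, and call these groups the *$J$-cells*. They partition $S$. A non-empty trace of a rule with set of types $J$ is the intersection of a $J$-cell with one initial segment for each threshold type in $J$. Rules with an empty trace can be ignored.

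### B.1 Proof of item 1

Here every $J$ contains at most $d$ threshold types. Make one chart for each $J$ and each $J$-cell. Give it the orders of the threshold types in $J$, completed by arbitrary orders if there are fewer than $d$.

This atlas has size $Em$, and every non-empty trace of a rule is one of its corners. A list is constant on each part of the partition it induces, and that partition has at most $k+1$ parts. Theorem 7 and Corollary 8 give the two bounds.

### B.2 Proof of item 2

Here $\ell\le d$. If $\ell<d$, add an arbitrary order as a dummy feature. Identify each of the $d$ orders with the ranks $0,\dots,m-1$. For $0\le\lambda<\Lambda$, a *block* of level $\lambda$ is a set of ranks of the form $[j2^\lambda,(j+1)2^\lambda)$.

Every non-empty interval of ranks is a union of at most two pieces, each an initial or final segment of a block. A singleton is itself a block. A longer interval meets both halves of the smallest block that contains it, so it consists of a final segment of the left half and an initial segment of the right half.

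Now choose a set $J$ and, for each of the $d$ features, a level and a direction. Group the examples that share their $J$-cell and their $d$ blocks at the chosen levels. Make each group a chart, with the $d$ orders taken in the chosen directions. For each choice the groups partition $S$, so the atlas has size $E(2\Lambda)^dm$.

A non-empty trace of a rule is a $J$-cell restricted by one interval of ranks per feature. Splitting each interval as above writes the trace as a union of at most $2^d$ corners.

A rule set thus becomes a union of at most $8k$ corners, and Corollary 8 applies. In a rule list, we replace each rule by its at most four corners, placed consecutively and given the label of the rule. This does not change the predictions on $S$, and Theorem 7 applies with $4k$ corners.

### B.3 Proof of item 3

Fix $J$. The nominal conditions select a $J$-cell or the empty set, which gives at most $m+1\le\Gamma(m,w)$ choices.

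There are at most $w$ threshold conditions. Apply them one after another in a fixed order. Each deletes a final segment of the remaining examples in its own order, so the outcome is determined by the numbers of deleted examples. These numbers sum to at most $m$, which gives at most $\Gamma(m,w)$ outcomes.

There are therefore at most $E\,\Gamma(m,w)^2$ traces, including the empty one. A sequence of $k$ traces determines both the induced partition and the union. ∎

## Appendix C. Proof of the lower bounds

Features that a construction does not mention are constant on its sample. Since $U\subseteq L$, every lower bound for sets also holds for lists. The following lemma lets lists save one condition.

**Lemma 15 (Trading a condition for an order).** Fix a real-valued feature $i$. Suppose that $S$ is shattered by unions of at most $q$ sets of the form $C\cap\{x_i\le\theta\}$, with $C$ in a family $\mathcal C$. Then $S$ is shattered by lists of at most $2q$ members of $\mathcal C$.

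*Proof.* Fix a binary labeling. Its positive examples form the trace of one such union, and so do its negative examples. Hence $S$ is covered by at most $2q$ sets $B_j=C_j\cap\{x_i\le\theta_j\}$, each of which contains examples of a single label $y_j$.

Sort these sets by decreasing $\theta_j$ and form the list of the labeled sets $(C_j,y_j)$. Let $x\in S$, say $x\in B_j$. The first index $j'$ with $x\in C_{j'}$ satisfies $j'\le j$, so $x_i\le\theta_j\le\theta_{j'}$. Thus $x\in B_{j'}$, and its label is $y_{j'}$. ∎

### C.1 Proof of item 1 of Theorem 11

Let $p=\max\{\ell,\nu\}\ge N/3$. We use $p$ features of the same kind.

**The case $z\ge2$.** If $p=1$, then $N\le3$. It suffices to take $k$ examples with distinct values, each of which can be isolated by one rule.

If $p\ge2$, let
$$t=\min\{z,p\}-1\ge z/6,\qquad b=\Big\lfloor\frac{p-1}t\Big\rfloor,\qquad r=\lfloor\log(b+1)\rfloor\ge1.$$
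Since $2^{r+1}>b+1\ge p/t\ge N/(3z)$, we have $\log(2N/z)\le r+4\le5r$.

Reserve the first feature, and index $t(2^r-1)\le p-1$ others by the pairs $(i,T)$ with $i\in[t]$ and $\varnothing\ne T\subseteq[r]$. The examples are indexed by $(g,i',j)\in[k]\times[t]\times[r]$, and their first feature is $x_1=g$. Their feature $(i,T)$ equals $\mathbb 1[i'=i,\ j\in T]$ in the nominal case, and $\mathbb 1[i'=i,\ j\in T]-2g$ in the real-valued case.

Given a labeling, let $T_{g,i}$ be the set of $j$ for which $(g,i,j)$ is negative. Define the $g$-th rule as follows.

- In the nominal case, it requires $x_1=g$, and $x_{(i,T_{g,i})}=0$ for each $i$ with $T_{g,i}\neq\varnothing$.
- In the real-valued case, it requires $x_1\le g$. For each $i$, it also requires $x_{(i,T_{g,i})}\le-2g$ if $T_{g,i}\ne\varnothing$, and $x_{(i,[r])}\le1-2g$ otherwise.

In the real-valued case, the first condition excludes the groups $g'>g$, and each of the others excludes the groups $g'<g$. In both cases the rule has at most $t+1\le z$ conditions and selects exactly the positive examples of group $g$. Hence $ktr=\Omega(kz\log(2N/z))$ examples are shattered.

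**The case $z=1$, for lists.** Let $r=\lfloor\log(p+1)\rfloor=\Omega(\log(2N))$, and index features by the non-empty sets $T\subseteq[r]$. The example $(g,j)\in[\lceil k/2\rceil]\times[r]$ has $x_T=2g+\mathbb 1[j\notin T]$. Let $\diamond$ stand for $\le$ in the real-valued case and for $=$ in the nominal case.

Treat the groups by increasing $g$. If the set $T$ of positive indices in group $g$ is non-empty, append the rule $x_T\diamond2g$ with label 1 and the rule $x_T\diamond2g+1$ with label 0. Otherwise, append $x_{[r]}\diamond2g$ with label 0. This realizes the labeling. The very last rule can be replaced by the default label, so at most $2\lceil k/2\rceil-1\le k$ rules are used. ∎

### C.2 Proof of item 2 of Theorem 11

For bounded $k$, the claim follows from item 1. Assume $k\ge256$, and let $s\ge2$ be the largest integer with $16s^{2^s}\le k$. By maximality, $s=\Omega(\log\log(4k))$. Put
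$$n=2^s,\qquad q=\Big\lfloor\frac k{16s^{n-1}}\Big\rfloor,\qquad m=qs^n\ge\frac{ks}{32}.$$

The sample consists of $q$ copies of the Hammersley point set in base $s$. For $g\in[q]$ and $v\in\{0,\dots,s-1\}^n$, it contains the point
$$\Big(gs^n+\sum_{i=1}^nv_is^{n-i},\ \ \sum_{i=1}^nv_is^{i-1}\Big).$$
A *line* is a set of $s$ points obtained by fixing $g$ and all digits but one, say $v_i$. Fixing $g,v_1,\dots,v_{i-1}$ is an interval condition on the first coordinate. Fixing $v_{i+1},\dots,v_n$ is an interval condition on the second. Hence every line is the trace of a rectangle.

Label the points independently and uniformly in $\{0,1\}$. Let $X$ be the number of lines whose points are all positive, and let $Z$ be the size of the union of these lines.

There are $qns^{n-1}$ lines, each all positive with probability $2^{-s}=1/n$. Thus $\mathbb EX\le k/16$, and $\Pr[X>k]\le1/16$.

Each point lies on $n$ lines, which share no other point. Therefore
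$$\mathbb EZ=\frac m2\Big(1-\big(1-\tfrac2n\big)^n\Big)\ge\frac m2(1-e^{-2})\ge\frac{3m}8.$$
As $Z\le m$, we get $\Pr[Z\ge m/4]\ge1/8$.

Let $U_0$ be the class of unions of at most $k$ rectangles, and let $d_0\ge1$ be its VC dimension. With probability at least $1/16$, some member of $U_0$ has an all-positive trace of size at least $m/4$. A fixed set of that size is all positive with probability at most $2^{-m/4}$. The union bound and the Sauer–Shelah lemma give
$$2^{m/4-4}\le\tau_{U_0}(m)\le\Gamma(m,d_0).$$
By (1) and (2), $m=O(d_0)$. Hence $d_0=\Omega(k\log\log(4k))$, which proves the claim for sets.

A rectangle has the form $C\cap\{x_2\le\theta\}$, where $C$ has three conditions. Lemma 15, applied to unions of $\lfloor k/2\rfloor$ rectangles, gives the claim for lists. ∎

### C.3 Proof of item 3 of Theorem 11

For $k<4$, the claim follows from item 1. We use the following form of the construction of Pach and Tardos (2013) and Kupavskii et al. (2016), and include a proof for completeness.

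**Lemma 16 (Shattering by orthants).** For every $n\ge1$, some set of $n2^{n-1}$ points of $\mathbb R^4$ is shattered by unions of $2^n$ orthants $\{x:x_1\le\theta_1,\dots,x_4\le\theta_4\}$.

*Proof.* Identify strings in $\{0,1\}^n$ with integers written in binary. For $i\in[n]$, $\alpha\in\{0,1\}^{i-1}$ and $\beta\in\{0,1\}^{n-i}$, let $I$ and $I'$ be the intervals of strings that begin with $\alpha0$ and $\beta0$ respectively. The point indexed by $(i,\alpha,\beta)$ is
$$(\min I,\,-\max I,\,\min I',\,-\max I').$$
It lies in the orthant with thresholds $(a,-a,b,-b)$ exactly when $a\in I$ and $b\in I'$.

Given labels $y(i,\alpha,\beta)\in\{0,1\}$, use the orthants of all pairs $(a,b)$ that satisfy
$$a_j\oplus b_{n-j+1}=1-y(j,\ a_1\cdots a_{j-1},\ b_1\cdots b_{n-j})\qquad\text{for all }j\in[n].$$
For each $b$, these equations determine $a_1,\dots,a_n$ in turn. There are thus $2^n$ solutions.

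If $y(i,\alpha,\beta)=0$, the $i$-th equation shows that no solution has $a$ beginning with $\alpha0$ and $b$ beginning with $\beta0$. The point is not covered.

If $y(i,\alpha,\beta)=1$, these two prefixes satisfy the $i$-th equation. The equations $j=i+1,\dots,n$ then determine the remaining bits of $a$, and the equations $j=i-1,\dots,1$ determine the remaining bits of $b$. This gives a solution whose orthant covers the point. ∎

Suppose that $\min\{z,\ell\}\ge4$. Let $n=\lfloor\log k\rfloor$ and $t=\lfloor\min\{z,\ell\}/4\rfloor$. Place $t$ copies of the sample of Lemma 16 on disjoint groups of four features. Outside its own group, give each point the value $-2^n$, which is below every threshold used.

Given a labeling, choose $2^n$ orthants for each copy, and let the $j$-th rule be the conjunction of the $j$-th orthants of all copies. This rule has $4t\le z$ conditions, and on each copy it acts as the $j$-th orthant of that copy. Hence $U$ shatters $tn2^{n-1}=\Omega(K\log(2k))$ points.

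It remains to treat lists when $\min\{z,\ell\}=3$. Take $n=\lfloor\log k\rfloor-1$ in Lemma 16 and apply Lemma 15 to the fourth feature. The resulting lists have at most $k$ rules, with three conditions each, and never read the fourth feature. They therefore shatter the projection of the sample to $\mathbb R^3$, which must consist of $n2^{n-1}=\Omega(k\log(2k))$ distinct points. ∎

### C.4 Proof of item 4 of Theorem 11

Suppose that $\min\{z,\ell\}\le1$, so that $K=k$. Take $m$ examples with distinct values of one feature. If $z\ge2$ or the feature is nominal, any $k$ of them can be made the positive examples. Otherwise $H=L$, and a list can change its label at any $k$ of the $m-1$ gaps. In both cases,
$$\tau_H(m)\ge\binom{m-1}k\ge(m/k-1)^k.$$

Suppose now that $t=\min\{z,\ell\}-1\ge1$, and let $r=\lfloor m/(kt)\rfloor$. The example $(g,i',j)\in[k]\times[t]\times[r]$ has $x_1=g$ and $x_{1+i}=-2g+\mathbb 1[i'=i]\,j/r$ for $i\in[t]$.

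Choose integers $j_{g,i}\in\{0,\dots,r\}$. Let the $g$-th rule require $x_1\le g$, and $x_{1+i}\le-2g+j_{g,i}/r$ for all $i$. It selects exactly the examples $(g,i,j)$ with $j\le j_{g,i}$. Distinct choices give distinct unions, so
$$\tau_H(m)\ge(r+1)^{kt}\ge(m/K)^{K/2}.$$

For $m\ge4K$, the logarithms of both lower bounds are $\Omega(K\log(1+m/K))$. ∎

## References

E. Angelino, N. Larus-Stone, D. Alabi, M. Seltzer, and C. Rudin. Learning certifiably optimal rule lists for categorical data. *Journal of Machine Learning Research*, 18, 2018.

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

B. Aronov, E. Ezra, and M. Sharir. Small-size ε-nets for axis-parallel rectangles and boxes. *SIAM Journal on Computing*, 39(7), 2010.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

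W. W. Cohen. Fast effective rule induction. In *ICML*, 1995.

M. Csikós, N. H. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, 20, 2019. Preliminary version: arXiv:1807.07924.

D. P. Dobkin and D. Gunopulos. Concept learning with geometric hypotheses. In *COLT*, 1995.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 1989.

D. Eisenstat and D. Angluin. The VC dimension of k-fold union. *Information Processing Letters*, 101(5), 2007.

S. Gey. Vapnik–Chervonenkis dimension of axis-parallel cuts. *Communications in Statistics: Theory and Methods*, 47(9), 2018.

S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17, 2016.

A. Kupavskii, N. H. Mustafa, and J. Pach. New lower bounds for ε-nets. In *SoCG*, 2016.

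H. Lakkaraju, S. H. Bach, and J. Leskovec. Interpretable decision sets: a joint framework for description and prediction. In *KDD*, 2016.

J.-S. Leboeuf, F. LeBlanc, and M. Marchand. Generalization properties of decision trees on real-valued and categorical features. arXiv:2210.10781, 2022.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 26(3), 2013.

L. Pellegrina and F. Vandin. Scalable rule lists learning with sampling. In *KDD*, 2024. arXiv:2406.12803.

R. L. Rivest. Learning decision lists. *Machine Learning*, 2, 1987.
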